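# The Oracle Complexity of Overparameterized Nonsmooth Matrix Recovery and Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many subgradients are needed to solve an overparameterized nonsmooth problem, such as robust matrix recovery with an overestimated rank. For a sharp convex loss composed with a smooth map that degenerates to second order, the dimension-free local complexity of deterministic first-order methods is $\Theta(\log^2(1/\varepsilon))$. The upper bound is attained by a subgradient method whose iterates are pushed away from an anchor point. It needs no Jacobian, active manifold or optimal value. The lower bound already holds for a rank-one matrix with one surplus column, and it survives damped preconditioning unless the damping is polynomially small in $\varepsilon$. In particular, the linear rate claimed by Giampouras, Cai and Vidal for fixed damping is false, and no stepsize or momentum rule restores it. We prove the optimal replacement, with a constant independent of the condition number.

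## 1 Introduction

Many estimation tasks ask for a matrix $X_\star\in\mathbb R^{m\times n}$ of small, unknown rank $r$, given measurements of which some are grossly wrong. A common approach chooses a search rank $d\ge r$, writes $X=LR^\top$ with $d$ columns in each factor, and minimizes a nonsmooth convex loss $\mathcal L(LR^\top)$.

If $d=r$ and the loss is sharp, subgradient methods converge linearly near the solution. Preconditioning removes their dependence on the condition number $\kappa$ of $X_\star$ (Tong et al., 2021). If $d>r$, the objective grows only quadratically in the surplus columns, and the standard guarantee drops to $O(1/\varepsilon)$ iterations (Ding et al., 2021). Giampouras et al. (2025) proposed the method OPSA,

$$
L_{t+1}=L_t-\eta_tS_tR_t(R_t^\top R_t+\lambda I)^{-1},\qquad
R_{t+1}=R_t-\eta_tS_t^\top L_t(L_t^\top L_t+\lambda I)^{-1},
\tag{1}
$$

where $S_t\in\partial\mathcal L(L_tR_t^\top)$. They claimed a linear rate for Polyak stepsizes and a fixed damping $\lambda>0$. Díaz et al. (2025) proved a linear rate for a different method, which uses the Jacobian of the parameterization and lets the damping vanish with the error.

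A fixed damping only changes the local metric by a bounded factor. The claim for (1) therefore raises a question about subgradients themselves.

> **Q:** *What is the best rate that subgradients allow on an overparameterized nonsmooth problem, when the metric is not allowed to degenerate?*

| Method | Requirements | Oracle calls |
|---|---|---|
| Subgradient method (Ding et al., 2021) | direction-preserving measurements | $O(1/\varepsilon)$ |
| NTDescent (Davis and Jiang, 2022) | an active manifold | $O(\log^3(1/\varepsilon))$ |
| LMM (Díaz et al., 2025) | Jacobian, vanishing damping | $O(\log(1/\varepsilon))$ |
| Update (1), any small stepsizes (Proposition 4) | sharp loss | $\Omega(1/\varepsilon)$ |
| **RASA (Theorems 1 and 2)** | sharp loss | $O(\log^2(1/\varepsilon))$ |
| **Any span or deterministic black-box method (Theorem 3)** | sharp loss | $\Omega(\log^2(1/\varepsilon))$ |

*Table 1: Local, dimension-free complexity bounds.*

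### 1.1 Main Contributions

- We introduce the *Repulsive Anchor Subgradient Algorithm* (RASA). It solves sharp composite problems with quadratic growth in $O(\log^2(1/\varepsilon))$ subgradient calls, however ill-conditioned the loss is. To our knowledge, no dimension-free polylogarithmic bound was known for black-box methods on this class.
- We prove a matching lower bound for all deterministic first-order methods. For matrix recovery, it covers every method that takes linear combinations of the directions in (1), even if the coefficients are chosen with full knowledge of the loss. A degenerating preconditioner therefore saves exactly one logarithmic factor.
- For asymmetric recovery with fixed damping and a balancing term, we attain the optimal rate with a constant independent of $\kappa$. We also give a $2\times2$ instance on which (1) is sublinear for every sequence of small stepsizes.

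### 1.2 Notation

We write $|\cdot|$ for the norm of a Euclidean space, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\odot$ for the entrywise product. The singular values of $X_\star$ are $\sigma_1\ge\sigma_2\ge\cdots$, and $\kappa=\sigma_1/\sigma_r$.

## 2 Related Work

**Preconditioned and overparameterized matrix recovery.** For smooth losses, Zhang et al. (2021) use a damping proportional to the error. Xu et al. (2023) use a fixed damping and a small initialization, whose scale determines the final accuracy. Ma and Fattahi (2023) give a guarantee of the latter kind for the plain subgradient method. Díaz et al. (2025) observed numerically that the linear phase of OPSA ends before exact recovery, and attributed this to its fixed damping. Our lower bounds prove that such a slowdown is unavoidable in the worst case.

**Nearly linear rates for degenerate problems.** Davis and Jiang (2022) obtain a nearly linear rate for nonsmooth functions with quadratic growth and an active manifold. Wang et al. (2026) show that such manifolds typically fail to exist in overparameterized robust recovery.

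The closest upper bound is that of Davis et al. (2024). They prove $O(\log^2(1/\varepsilon))$ for *smooth* functions with fourth-order growth by alternating short and long steps. Our conditions (A3) and (A4) are their hypotheses, applied to the squared residual. Their method relies on the gradient becoming small near a ravine, and a subgradient need not do so.

**Ideas that we use.** Extrapolation along a ravine goes back to Gelfand and Tsetlin (1961), and Kelner et al. (2022) study methods for separated scales. Cancelling the large component of a subgradient at a geometric rate is the idea of the TDescent routine of Davis and Jiang (2022). Our update is an anchored iteration (Halpern, 1967) with a negative weight and geometric stepsizes (Goffin, 1977). The lower bound uses chain functions and resisting rotations (Nemirovski and Yudin, 1983; Carmon et al., 2020).

## 3 Problem Formulation

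Let $F$ map a Euclidean space to a finite-dimensional normed space, and let $h$ be convex. We minimize $f=h\circ F$ near a solution $x_\star$. Put

$$
z_\star=F(x_\star),\qquad \mathcal Z=F^{-1}(z_\star),\qquad \operatorname{err}(x)=\|F(x)-z_\star\|.
$$

At a query $x$, the oracle returns $f(x)$ and one subgradient $g=\nabla F(x)^\top S$, for an $S\in\partial h(F(x))$ of its choice. A *black-box method* sees only these answers.

### 3.1 Matrix Recovery

Write $X_\star=U_\star\Sigma_\star V_\star^\top$ with $\Sigma_\star=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$, and rescale so that $\sigma_r=1$. Let $x=(L,R)$ and $x_\star=(L_\star,R_\star)=(U_\star\Sigma_\star^{1/2},V_\star\Sigma_\star^{1/2})$. We consider

$$
f(L,R)=\mathcal L(LR^\top)+\big\|\widehat W\odot(L^\top L-R^\top R)\big\|_F,
\tag{2}
$$

where $\widehat W$ is a symmetric matrix of nonnegative weights. Constant weights give the balancing term of Li et al. (2020), which does not involve the data. The choice $\widehat W=0$ gives the objective of OPSA.

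For a subgradient $(G_L,G_R)$ of (2), define the damped direction

$$
V(x;\lambda)=\big(G_L(R^\top R+\lambda I)^{-1},\;G_R(L^\top L+\lambda I)^{-1}\big),
$$

and let $V(x;\infty)=(G_L,G_R)$. A *span method* is any sequence with

$$
x_t\in x_0+\operatorname{span}\{V(x_s;\lambda_s):s<t\}.
$$

The coefficients and dampings may be chosen in any way. This class contains (1) with arbitrary stepsizes, momentum, averaging and restarts.

## 4 Repulsive Anchor Subgradient Algorithm

The algorithm allows a linear preconditioner $P(x)$. Taking $P=I$ gives a black-box method.

> **Algorithm 1: RASA**
>
> **Input:** $x_0$, a scale $s_0>0$, and a parameter $\theta\in(0,1)$.
>
> **For** $k=0,1,2,\dots$
> 1. Set $s_k^2=(1-\theta^2)^ks_0^2$, $\;N_k=\big\lceil\log(1+\theta^2/s_k^2)/\log(1+\theta^2)\big\rceil$, and $y_0=x_k$.
> 2. For $0\le j<N_k$, query a subgradient $g_j$ at $y_j$ and set
> $$y_{j+1}=y_j-\theta s_k^2\,P(y_j)g_j+\theta^2(y_j-x_k).$$
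> 3. Set $x_{k+1}=y_{N_k}$.

At distance $s$ from the solutions, a subgradient can have size $1$ in the sharp directions, but it has size $O(s)$ in the degenerate ones. The last term of the update enlarges every displacement from the anchor $x_k$. Sharpness holds the sharp coordinates at scale $s^2$, while the degenerate displacement grows geometrically from scale $s^3$ to scale $s$. This takes $O(\log(1/s))$ steps.

## 5 Convergence Analysis

### 5.1 Landscape Assumptions

**Assumption A (composite problems).** There are $B\ge2$ and $\varrho>0$ such that the following hold on the ball $\mathcal U=\{x:|x-x_\star|\le\varrho\}$.

- **(A1)** The function $h$ is $B$-Lipschitz, and $f(x)-f(x_\star)\ge\operatorname{err}(x)/B$.
- **(A2)** The map $F$ is $C^3$, and its first three derivatives have norm at most $B$. The map $P$ is $B$-Lipschitz, and $P(x_\star)=I$.
- **(A3)** If $p\in\mathcal Z\cap\mathcal U$ and $a\perp\ker\nabla F(p)$, then $\|\nabla F(p)a\|\ge|a|/B$.
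- **(A4)** $\operatorname{err}(x)\ge\operatorname{dist}(x,\mathcal Z)^2/B$.

Any positive definite $P(x_\star)$ can be normalized to $I$ by changing the inner product. Condition (A3) holds locally whenever $\nabla F$ has constant rank *along $\mathcal Z$*. The rank may be larger elsewhere, as it is under overparameterization.

**Assumption M (matrix recovery).** The loss $\mathcal L$ is convex, and

$$
\begin{aligned}
\mathcal L(X)-\mathcal L(X_\star)&\ge\|X-X_\star\|_F&&\text{if }\operatorname{rank}X\le d,\\
|\mathcal L(X)-\mathcal L(X')|&\le\chi\|X-X'\|_F&&\text{if }\operatorname{rank}(X-X')\le2d.
\end{aligned}
$$

These are the assumptions of Giampouras et al. (2025), with the sharpness constant scaled to one.

### 5.2 Main Results

All proofs are in the supplementary material.

**Theorem 1 (Convergence of RASA).** *There is an absolute constant $C_0$ with the following property. Suppose that Assumption A holds, and that*

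$$
\theta\le B^{-C_0},\qquad s_0\le\theta^2\min\{\theta,\varrho\},\qquad |x_0-x_\star|\le s_0^2.
$$

*Then, for any choice of subgradients, every point $y$ of epoch $k$ satisfies $\operatorname{err}(y)\le s_k^2/\theta$. For every $\varepsilon\in(0,1/2)$, all points generated after $O(\theta^{-4}\log^2(1/\varepsilon))$ oracle calls have error at most $\varepsilon$.*

For matrix recovery with damping $\lambda$, define

$$
D_i=\sigma_i+\lambda,\qquad W_{ij}=\min\{D_i/D_j,\;D_j/D_i\}^{1/2}\qquad(1\le i,j\le d).
$$

**Theorem 2 (Asymmetric recovery).** *Suppose that Assumption M holds. In each case below, RASA applied to (2), with suitable $\theta$ and $s_0$, reaches and keeps $\|LR^\top-X_\star\|_F\le\varepsilon$ after $M\log^2(1/\varepsilon)$ calls. This holds for every start in a ball around $x_\star$ whose radius does not depend on $m$, $n$ or $\varepsilon$.*

1. *The directions are $V(\cdot\,;\lambda)$ for a fixed $\lambda\in(0,\infty)$, and $W/2\le\widehat W\le2W$ entrywise. Then $M$ is polynomial in $\chi$, $d$ and $\lambda+1/\lambda$, and independent of $\kappa$.*
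2. *The directions are plain subgradients, and all weights equal one. Then $M$ is polynomial in $\chi$, $d$ and $\kappa$.*

Near $x_\star$, admissible weights for part 1 are obtained by replacing $\sigma_i$ with $(L_0^\top L_0)_{ii}$. This does not require knowing $r$.

**Theorem 3 (Lower bound).** *Let $K\ge6$ be an integer.*

1. *There are a loss satisfying Assumption M with $r=1$, $d=2$ and $\chi=32$, a start within Frobenius distance $2^{-5K}$ of $x_\star$, and a subgradient oracle with the following property. For any $\widehat W$, every span method with dampings $\lambda_t\in[2^{-K},\infty]$ satisfies*
$$
\|L_tR_t^\top-X_\star\|_F\ge2^{-14K}\qquad\text{for all }t<K^2.
$$
2. *For every deterministic black-box method, there are a problem satisfying Assumption A with $B=8$, $\varrho=1/2$ and $P=I$, a start within distance $2^{-5K}$ of $x_\star$, and a subgradient oracle, such that each of the first $K^2$ queries has error at least $2^{-14K}$.*

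*Both problems have $O(K^4)$ variables.*

Take $K=\lfloor\frac1{14}\log_2(1/\varepsilon)\rfloor$. Theorems 1 and 3 show that the dimension-free local oracle complexity under Assumption A is $\Theta(\log^2(1/\varepsilon))$, for every fixed $B\ge8$ and $\varrho\le1/2$. Theorems 2 and 3 give the same answer for span methods with fixed damping in matrix recovery. To do better, a span method must use a damping below $2\varepsilon^{1/14}$.

**Technical innovation.** The upper bound rests on a weighted Euler identity, in which sharp directions count twice and degenerate directions count once. The unwanted sharp contribution telescopes under the exponential weights that the anchor creates. No smoothness along a ravine is needed.

In the lower bound, the oracle adds a fresh *tag* in the sharp directions to each answer. Removing a tag to precision $\delta$ takes order $\log(1/\delta)$ further calls. The loss reveals the surplus column one coordinate at a time, and only after the tags have been removed. The two logarithms therefore multiply.

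The next result shows that the anchor cannot be replaced by a better schedule of small steps.

**Proposition 4.** *For $X_\star=\operatorname{diag}(1,0)$ and $d=2$, there are a loss satisfying Assumption M with $\chi=9$ and a subgradient selection with the following property. Fix $\lambda>0$, and start (1) at $L_0=R_0=\operatorname{diag}(1,y_0)$ with $0<y_0\le1$. For all stepsizes $\eta_t\in[0,\lambda/32]$,*

$$
\|L_tR_t^\top-X_\star\|_F\ge\frac{c_\lambda}{t+y_0^{-2}}\qquad(t\ge0),
$$

*where $c_\lambda>0$ depends only on $\lambda$.*

**Remark 5.** Theorem 3 contradicts Theorem 5.4 of Giampouras et al. (2025). So does Proposition 4, on a fixed instance: their conclusion would keep the Polyak stepsizes below $10^{-4}<\lambda/32$ for their $\lambda=1/20$.

The step that fails is their second auxiliary lemma, which bounds their factor distance by a constant times $\|LR^\top-X_\star\|_F$. At $L=R=\operatorname{diag}(1,y)$ with $y$ small, the matrix error is $y^2$. In every two-column factorization of $LR^\top$, the norms of the two second columns have product at least $\sigma_2(LR^\top)=y^2$. Their distance is therefore at least $\sqrt{2\lambda}\,y$.

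### 5.3 Iteration Complexity for Matrix Sensing

Suppose that we observe $b_i=\langle A_i,X_\star\rangle$ for $1\le i\le p$, where the $A_i$ are independent standard Gaussian matrices. The observations in a fixed set of size $p_sp$, with $p_s<1/2$, are replaced by arbitrary values. Assume that

$$
p\ge \frac{C(m+n)d}{(1-2p_s)^2}\log\frac{2}{1-2p_s}.
$$

With high probability, a multiple of the loss $\sum_i|\langle A_i,X\rangle-b_i|$ then satisfies Assumption M with $\chi=O(1/(1-2p_s))$ (Charisopoulos et al., 2021; Tong et al., 2021). Theorem 2 gives the following.

**Corollary 6.** *On this event, RASA with a fixed damping of order $\sigma_r$ converges locally to $X_\star$. It needs $\operatorname{poly}(d,1/(1-2p_s))\log^2(1/\varepsilon)$ iterations, independently of $m$, $n$ and $\kappa$.*

## 6 Conclusions

Overparameterization raises the local complexity of sharp composite problems from $\log(1/\varepsilon)$ to $\log^2(1/\varepsilon)$. In matrix recovery, fixed damping removes the condition number from the rate but leaves the extra logarithm.

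Our guarantees are local, and their polynomial constants are not optimized. The matrix upper bound uses a balancing term. The lower bounds do not cover randomized black-box methods, or methods that use different coefficients for the two factors.

---

# Supplementary Material

## A.1 Auxiliary Lemmata

In Sections A.1 and A.2, Assumption A is in force. The letter $C$ and the constants in $O(\cdot)$ denote quantities bounded by fixed powers of $B$. They do not depend on $\theta$ or $s$. We choose $C_0$ last, so that each product $C\theta$ below is as small as required.

**Lemma A.1.** *Let $p\in\mathcal Z$ and $s\le1$, and suppose that the ball of radius $2s$ around $p$ lies in $\mathcal U$. Let $\Pi$ be the orthogonal projector onto $(\ker\nabla F(p))^\perp$. For $y$ in this ball, write $y-p=a+b$ with $a=\Pi(y-p)$. Every subgradient $g$ at $y$ satisfies:*

- *(a) $|g|\le C$ and $|(I-\Pi)g|\le Cs$.*
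- *(b) $|a|\le C(\operatorname{err}(y)+s^2)$ and $\operatorname{err}(y)\le C(|a|+s^2)$.*
- *(c) $\langle g,a\rangle\ge|a|/B^2-Cs^2$.*
- *(d) $\langle g,2a+b\rangle\ge2\operatorname{dist}(y,\mathcal Z)^2/B^2-Cs(|a|+s^2)$.*

*Proof.* Put $J=\nabla F(p)$, $Q=\nabla^2F(p)$ and $v=y-p$. Since $Jb=0$, Taylor's theorem gives

$$
F(y)-z_\star=Ja+\tfrac12Q[v,v]+O(s^3),\qquad \nabla F(y)=J+Q[v,\cdot]+O(s^2).
$$

Write $g=\nabla F(y)^\top S$, where $S$ has dual norm at most $B$. Part (a) follows because $J^\top S$ lies in the range of $\Pi$. Part (b) follows from $|a|/B\le\|Ja\|\le B|a|$.

Convexity and (A1) give $\langle S,F(y)-z_\star\rangle\ge\operatorname{err}(y)/B$. The two expansions also give

$$
\begin{aligned}
\nabla F(y)a&=F(y)-z_\star+O(s^2),\\
\nabla F(y)(2a+b)&=2(F(y)-z_\star)+Q[v,a]+O(s^3).
\end{aligned}
$$

Pair both identities with $S$. Part (c) follows from $\operatorname{err}(y)\ge|a|/B-Cs^2$, and part (d) follows from (A4). ∎

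**Lemma A.2 (One epoch).** *There is $A\in[B,C]$ with the following property. Let $s\le\theta/8$ and $|x-x_\star|\le\theta/2$, and suppose that the ball of radius $3s$ around $x$ lies in $\mathcal U$. Assume that*

$$
\operatorname{dist}(x,\mathcal Z)^2\le s^2,\qquad\operatorname{err}(x)\le As^2.
\tag{3}
$$

*Then every point of the epoch with anchor $x$ and scale $s$ satisfies $|y_j-x|\le C\theta s$ and $\operatorname{err}(y_j)\le Cs^2$. The last point satisfies (3) with $(1-\theta^2)s^2$ in place of $s^2$.*

*Proof.* Let $p$ be a point of $\mathcal Z$ nearest to $x$. Write $y_j-p=a_j+b_j$ as in Lemma A.1, and choose three constants in this order.

- By (c), choose $C_1$ so that $|a|\ge C_1s^2$ implies $\langle g,a\rangle\ge s^2$.
- By (b), choose $A\ge B$ so that $|a|\le(C_1+1)s^2$ implies $\operatorname{err}(y)\le As^2/2$.
- By (b) and (3), choose $A_1\ge C_1+1$ so that $|a_0|\le A_1s^2$.

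Put $\eta=\theta s^2$ and $\beta=1+\theta^2$, and let $N$ be the length of the epoch. Unrolling the update gives

$$
y_j-x=-\sum_{i<j}\eta\beta^{j-1-i}P(y_i)g_i.
\tag{4}
$$

The weights in (4) sum to $\Gamma_j=s^2(\beta^j-1)/\theta$, and $N$ is the first index with $\Gamma_N\ge\theta$. Thus $\beta^{N-1}\le2\theta^2/s^2$ and $\beta^N\ge\theta^2/s^2\ge64$. Since $\Gamma_N=\Gamma_{N-1}+\eta\beta^{N-1}$, we get

$$
\eta\beta^{N-1}\le2\theta^3,\qquad\theta\le\Gamma_N\le2\theta,\qquad N\ge\theta^{-2}.
\tag{5}
$$

*Step 1: confinement.* We show by induction that $|y_i-x|\le s$ and $|a_i|\le A_1s^2$ for all $i\le N$. Suppose that this holds for all $i\le j$, where $j<N$.

For these indices Lemma A.1 applies. Also $|y_i-x_\star|\le\theta$, so $P(y_i)=I+O(\theta)$. Since $\theta^2|a_i-a_0|\le2A_1\theta\eta$, the update gives $a_{i+1}=a_i-\eta(\Pi g_i+O(\theta))$. Hence

$$
|a_{i+1}|^2=|a_i|^2-2\eta\langle g_i,a_i\rangle+O(\theta\eta s^2).
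\tag{6}
$$

It follows that

$$
\begin{aligned}
|a_i|\ge C_1s^2&\ \Longrightarrow\ |a_{i+1}|^2\le|a_i|^2-\theta s^4,\\
|a_i|<C_1s^2&\ \Longrightarrow\ |a_{i+1}|\le(C_1+1)s^2.
\end{aligned}
\tag{7}
$$

In particular, $|a_{j+1}|\le A_1s^2$.

Let $\Delta=\max_{i\le j+1}|y_i-x|$ and $G_i=\sum_{l<i}\eta\beta^{i-1-l}g_l$. By (4), (5) and the Lipschitz bound on $P$, we have $y_i-x=-P(x)G_i+O(\theta\Delta)$ for $i\le j+1$. Multiplying by $P(x)^{-1}=I+O(\theta)$ gives

$$
y_i-x=-G_i+O(\theta\Delta).
\tag{8}
$$

By (a), $|(I-\Pi)G_i|\le C\theta s$. Also $|\Pi(y_i-x)|\le2A_1s^2\le C\theta s$. Thus $\Delta\le C\theta s+C\theta\Delta$, which gives $\Delta\le C\theta s\le s$. This completes the induction, and (b) gives $\operatorname{err}(y_j)\le Cs^2$ throughout the epoch.

Since $N>A_1^2/\theta$, the first case of (7) cannot occur at every step. Once the second case occurs, the bound $(C_1+1)s^2$ persists. Therefore $\operatorname{err}(y_N)\le As^2/2\le A(1-\theta^2)s^2$.

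*Step 2: the sharp contribution telescopes.* The weights $w_j=\eta\beta^{N-1-j}$ decrease in $j$. Summing (6) by parts and using (5), we obtain

$$
\sum_{j<N}w_j\langle g_j,a_j\rangle\le\frac{w_0|a_0|^2}{2\eta}+C\theta s^2\Gamma_N\le C\theta^2s^2.
\tag{9}
$$

*Step 3: progress.* Let $\delta=|x-p|\le s$. Step 1 gives $\operatorname{dist}(y_j,\mathcal Z)^2\ge\delta^2-C\theta s^2$. The vector $b_j-b_0$ lies in $\ker\Pi$, so (a) gives $|\langle g_j,b_j-b_0\rangle|\le C\theta s^2$. By (d) and $s\le\theta$,

$$
\langle g_j,b_0\rangle\ge2\delta^2/B^2-2\langle g_j,a_j\rangle-C\theta s^2.
$$

Multiply by $w_j$ and sum. By (5) and (9),

$$
\langle G_N,b_0\rangle\ge2\theta\delta^2/B^2-C\theta^2s^2.
$$

Now use (8), together with $|a_0|\le Cs^2$ and $|b_0|\le s$:

$$
\begin{aligned}
|y_N-p|^2&=\delta^2+2\langle y_N-x,a_0+b_0\rangle+|y_N-x|^2\\
&\le\delta^2-2\langle G_N,b_0\rangle+C\theta^2s^2\\
&\le(1-4\theta/B^2)\delta^2+C\theta^2s^2\le(1-\theta^2)s^2.
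\end{aligned}
$$

This proves the lemma. ∎

## A.2 Proof of Convergence of RASA

*Proof of Theorem 1.* Condition (3) holds at $x_0$ with scale $s_0$, because $|x_0-x_\star|\le s_0^2$ and $A\ge B$. If Lemma A.2 applies to the first $k$ epochs, then

$$
|x_k-x_\star|\le s_0^2+C\theta\sum_{i<k}s_i\le Cs_0/\theta\le\tfrac12\min\{\theta,\varrho\}.
$$

We also have $3s_k\le\varrho/2$ and $s_k\le\theta/8$, so the lemma applies to epoch $k$. Hence every point of that epoch has error at most $Cs_k^2\le s_k^2/\theta$.

At most $\lceil\theta^{-2}\log(1/\varepsilon)\rceil$ epochs have $s_k^2>\theta\varepsilon$. Each of them has length at most $1+2\theta^{-2}\log(1+1/\varepsilon)$. ∎

## A.3 Proof of Theorem 2

We verify Assumption A, beginning with part 1. Let $D=\Sigma_\star+\lambda I$. Use the norms

$$
|(\Delta_L,\Delta_R)|^2=\|\Delta_LD^{1/2}\|_F^2+\|\Delta_RD^{1/2}\|_F^2,\qquad\|(X,M)\|=\|X\|_*+\|M\|_F,
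$$

and write (2) as $h\circ F$ with

$$
F(L,R)=\big(LR^\top,\;W\odot(L^\top L-R^\top R)\big),\qquad h(X,M)=\mathcal L(X)+\|(\widehat W/W)\odot M\|_F.
$$

Here the division is entrywise. In this inner product, the subgradient is $g=(G_LD^{-1},G_RD^{-1})$. Thus $V(x;\lambda)=P(x)g$, where

$$
P(x)(\Delta_L,\Delta_R)=\big(\Delta_LD(R^\top R+\lambda I)^{-1},\;\Delta_RD(L^\top L+\lambda I)^{-1}\big).
$$

In particular, $P(x_\star)=I$.

**Condition (A1).** Splitting a difference of matrices into rank-one terms shows that $\mathcal L$ is $\chi$-Lipschitz in the nuclear norm. Sharpness follows from Assumption M and $\|LR^\top-X_\star\|_*\le\sqrt{2d}\,\|LR^\top-X_\star\|_F$.

**Condition (A2).** The matrices $L_\star D^{-1/2}$ and $R_\star D^{-1/2}$ have operator norm at most one. Moreover, $D\succeq\lambda I$, $W_{ij}\le1$ and $W_{ij}\sqrt{D_i/D_j}\le1$. Hence $\|\nabla F(x_\star)\|=O(\sqrt d)$, $\|\nabla^2F\|=O(\sqrt d/\lambda)$ and $\nabla^3F=0$.

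The same bounds show that $D^{-1/2}(R^\top R+\lambda I)D^{-1/2}$ has first and second derivatives of size $O(\lambda^{-1}+\lambda^{-2})$ at $x_\star$, where it equals $I$. This also holds with $L$ in place of $R$. So $P$ is Lipschitz with a constant of that order, on a ball whose radius depends only on $\lambda$.

**The solution set.** If $F(L,R)=z_\star$, then $(LL^\top)^2=X_\star X_\star^\top$ and $(RR^\top)^2=X_\star^\top X_\star$. Viewing $x$ as the two factors stacked, we get $xx^\top=x_\star x_\star^\top$. Therefore $\mathcal Z=\{x_\star Q:Q\in O(d)\}$.

**Condition (A3).** Choose bases in which $L_\star$ and $R_\star$ are diagonal. Let $\alpha_{ij}$ and $\beta_{ij}$ be the entries of $\Delta_LD^{1/2}$ and $\Delta_RD^{1/2}$. For $i\le r$, put $t_i=\sqrt{\sigma_i/D_i}\in[(1+\lambda)^{-1/2},1]$. The map $(E,M)=\nabla F(x_\star)(\Delta_L,\Delta_R)$ splits into the following blocks, which have disjoint variables.

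- For $j\le r<i$: $\;E_{ij}=t_j\alpha_{ij}$ and $E_{ji}=t_j\beta_{ij}$.
- For $i\le r<j\le d$: $\;M_{ij}=t_i(\alpha_{ij}-\beta_{ij})$.
- For $i\le r$: $\;E_{ii}=t_i(\alpha_{ii}+\beta_{ii})$ and $M_{ii}=2t_i(\alpha_{ii}-\beta_{ii})$.
- For $i<j\le r$, with $w=D_j/D_i\le1$:

$$
\begin{pmatrix}E_{ij}\\E_{ji}\\M_{ij}\end{pmatrix}
=\begin{pmatrix}t_j&t_i&0&0\\0&0&t_i&t_j\\t_i&-wt_j&wt_j&-t_i\end{pmatrix}
\begin{pmatrix}\alpha_{ij}\\\beta_{ji}\\\alpha_{ji}\\\beta_{ij}\end{pmatrix}.
$$

The entries of the last matrix have absolute value at most one, and its first three columns have determinant $t_i(t_i^2+wt_j^2)\ge t_i^3$. With the Frobenius norm on the target, every nonzero singular value of $\nabla F(x_\star)$ is therefore at least $c(1+\lambda)^{-3/2}$, for an absolute $c>0$.

For orthogonal $Q$, the map $x\mapsto F(xQ)$ is $F$ followed by an invertible linear map. So $\nabla F$ has constant rank along $\mathcal Z$. Weyl's inequality now gives (A3) near $x_\star$.

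The blocks also identify the kernel. Let $\mathcal K$ consist of the perturbations supported on entries with $i,j>r$, and let $\mathcal T=\{x_\star\Omega:\Omega^\top=-\Omega\}$. Both spaces lie in the kernel, and their supports are disjoint. The blocks above have total nullity $r(d-r)+\binom r2=\dim\mathcal T$. Hence $\ker\nabla F(x_\star)=\mathcal K\oplus\mathcal T$.

**Condition (A4).** Here $O(\cdot)$ and $o(\cdot)$ refer to $x\to x_\star$. They may depend on $\Sigma_\star$, $\lambda$ and $d$, but not on $m$ or $n$.

Let $Q\in O(d)$ minimize $\|xQ-x_\star\|_F$. This quantity depends only on the first $r$ columns of $Q$. Those columns approach the corresponding columns of $I$, because $\|x_\star Q^\top-x_\star\|_F\le2\|x-x_\star\|_F$. We can therefore take $Q=I+o(1)$.

Put $\Delta=xQ-x_\star$ and $e=\operatorname{err}(xQ)$. Then

$$
e=(1+o(1))\operatorname{err}(x),\qquad\operatorname{dist}(x,\mathcal Z)\le(1+o(1))|\Delta|.
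$$

By optimality of $Q$, the perturbation $\Delta$ is Frobenius-orthogonal to $\mathcal T$. Write $\Delta=\Delta'+\Delta''$, where $\Delta''\in\mathcal K$ consists of the lower right blocks $Y_1,Y_2$ of the two factors. Then $\Delta'$ is Frobenius-orthogonal to the kernel, so $|\Delta'|=O(e+|\Delta|^2)$.

The lower right blocks of the two components of $F(xQ)-z_\star$ are

$$
Y_1Y_2^\top+O(|\Delta'|^2)\qquad\text{and}\qquad Y_1^\top Y_1-Y_2^\top Y_2+O(|\Delta'|^2).
$$

We also have the identity

$$
\|Y_1^\top Y_1+Y_2^\top Y_2\|_F^2=\|Y_1^\top Y_1-Y_2^\top Y_2\|_F^2+4\|Y_1Y_2^\top\|_F^2.
$$

It follows that

$$
|\Delta''|^2=\lambda\operatorname{tr}(Y_1^\top Y_1+Y_2^\top Y_2)\le2\lambda\sqrt d\,e+O(|\Delta'|^2).
$$

Thus $|\Delta|^2\le2\lambda\sqrt d\,e+O(e^2+|\Delta|^4)$. On a small enough ball, this gives $\operatorname{dist}(x,\mathcal Z)^2\le3\lambda\sqrt d\,\operatorname{err}(x)$.

Assumption A therefore holds with $B$ polynomial in $\chi$, $d$ and $\lambda+1/\lambda$, and with $\varrho$ depending only on $\Sigma_\star$, $\lambda$ and $d$. Theorem 1 proves part 1.

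For part 2, take $\lambda=1$ in the estimates above. Then pass to the Frobenius inner product, unit weights and $P=I$. The norms change by factors polynomial in $\kappa$, and so does $B$. ∎

## A.4 Proof of Theorem 3

**The instance.** Let $T=K^2$. Take $\mathbb R^n$ with the orthonormal basis

$$
e_0;\qquad e_{s,j}\quad(0\le s<T,\ 0\le j\le T);\qquad e_1,\dots,e_K.
$$

Let $m=n$ and $X_\star=e_0e_0^\top$. The *tags* are $\tau_s=\sum_j2^{-j}e_{s,j}$.

Define the matrix $H$ by $(Hv)_{s,j}=v_{s,j}-\frac12v_{s,j-1}$ for $j\ge1$, with all other coordinates unchanged. Its singular values lie in $[1/2,3/2]$. The matrix $H^\top H$ is tridiagonal within each chain $s$, and $H^\top H\tau_s=e_{s,0}$.

For $0\le k\le K$, let $\Pi_k$ be the projector that deletes the coordinates $e_{k+1},\dots,e_K$. With $E=X-X_\star$, put

$$
n_k=\|\Pi_kHEH^\top\Pi_k\|_F,\qquad\phi_0=2n_0,\qquad\phi_k=n_k+2^{-k}n_0+|e_k^\top Ee_k|\quad(k\ge1),
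$$

and define

$$
\mathcal L(X)=\max_{0\le k\le K}\phi_k+\frac1T\sum_{s<T}\big|\tau_s^\top(E+E^\top)e_0\big|.
$$

This is a norm of $E$ lying between $\|E\|_F/4$ and $8\|E\|_F$. So $4\mathcal L$ satisfies Assumption M with $\chi=32$. The factor $4$ does not change any span below, and we omit it.

Put $a=2^{-5K}$ and $a_k=4^{-k}a$. The starting point is $L_0=R_0=[\,e_0,\ \sum_{k=1}^Ka_ke_k\,]$.

**The oracle.** All iterates will have the form $L=R=[u,y]$, where $y\in\operatorname{span}\{e_1,\dots,e_K\}$ and $u$ is orthogonal to this span. Write $u=u(0)e_0+\bar u$ and $y=\sum_ky(k)e_k$. At such a point,

$$
n_k^2=n_0^2+|\Pi_ky|^4,\qquad n_0^2=(u(0)^2-1)^2+2u(0)^2|H\bar u|^2+|H\bar u|^4.
$$

Treating the cases $u(0)^2\ge1/2$ and $u(0)^2<1/2$ separately gives $n_0\ge|H\bar u|$. Consequently,

$$
|u(0)^2-1|\le n_0,\qquad\max\{|\bar u|,|\bar u|^2\}\le4n_0.
\tag{10}
$$

At time $t<T$, the oracle picks an index $k_t$ maximizing $\phi_k$ and selects a subgradient as follows.

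- For a Frobenius norm, it uses the gradient, or zero if the norm vanishes. In particular, the balancing term contributes zero.
- For $|e_k^\top Ee_k|$, it uses $e_ke_k^\top$. This is valid because $e_k^\top Ee_k=y(k)^2\ge0$.
- For the tag term with index $s$, it uses the sign $\sigma_{s,t}$ of its argument. If the argument vanishes, it takes $\sigma_{s,t}=1$ for $s=t$ and $\sigma_{s,t}=0$ otherwise.

The resulting matrix $S_t$ is symmetric and block diagonal. Direct differentiation gives

$$
S_tu_t\in\operatorname{span}\{e_0,H^\top Hu_t\}+\frac{u_t(0)}T\sum_s\sigma_{s,t}\tau_s,
\tag{11}
$$

$$
(S_ty_t)(k)=0\quad\text{for }k>k_t,\qquad|(S_ty_t)(k)|\le2|y_t(k)|\quad\text{for all }k.
\tag{12}
$$

Since $L_t^\top L_t=\operatorname{diag}(|u_t|^2,|y_t|^2)$, both components of $V(x_t;\lambda_t)$ are the same positive multiple of

$$
[\,S_tu_t,\ \gamma_tS_ty_t\,],\qquad\gamma_t=\frac{|u_t|^2+\lambda_t}{|y_t|^2+\lambda_t}\le1+2^K|u_t|^2.
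$$

Here $\gamma_t=1$ when $\lambda_t=\infty$. The stated form of the iterates is therefore preserved. For each $t$ there are coefficients $w_i$, depending on $t$, such that

$$
u_t=e_0+\sum_{i<t}w_iS_iu_i,\qquad y_t=y_0+\sum_{i<t}w_i\gamma_iS_iy_i.
\tag{13}
$$

**Step 1: recent answers have small coefficients.** We claim that, for $0\le\ell\le t<T$,

$$
\sum_{t-\ell\le i<t}|w_iu_i(0)|\le4^\ell T|\bar u_t|.
\tag{14}
$$

Let $\mathcal W_t$ be the span of $e_0$ and the vectors $e_{s,j}$ with $s+j<t$. Let $\mathcal V_t=\mathcal W_t+\operatorname{span}\{\tau_s:s<t\}$. Then $H^\top H\mathcal V_t\subseteq\mathcal W_{t+1}$.

If $u_t\in\mathcal V_t$, then $u_t$ vanishes on every chain $s\ge t$. Hence $\sigma_{t,t}=1$ and $\sigma_{s,t}=0$ for $s>t$, and (11) gives $S_tu_t\in\mathcal V_{t+1}$. By induction, $u_t\in\mathcal V_t$ for every $t$.

For $s<t$, the coordinate $(s,t-s)$ vanishes on $\mathcal W_t$. By (11) and (13),

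$$
\langle u_t,e_{s,t-s}\rangle=\frac{2^{-(t-s)}}T\Big(w_su_s(0)+\sum_{s<i<t}\sigma_{s,i}w_iu_i(0)\Big).
$$

Let $q_\ell$ denote the left side of (14). Taking $s=t-\ell$ gives $q_\ell\le2q_{\ell-1}+2^\ell T|\bar u_t|$. Since $q_0=0$, we get $q_\ell\le\ell2^\ell T|\bar u_t|$, which proves (14).

**Step 2: a condition for revealing a coordinate.** Suppose that $k_t\ge k\ge1$. Then $\phi_{k_t}\ge\phi_{k-1}$, while $n_{k_t}-n_{k-1}\le\sum_{i\ge k}y_t(i)^2$. With the convention $y_t(0)=0$, this gives

$$
y_t(k-1)^2+2^{-k}n_0\le2\sum_{i\ge k}y_t(i)^2.
\tag{15}
$$

**Step 3: each coordinate costs more than $K$ calls.** Let $t_k$ be the first time $t<T$ with $k_t\ge k$, and let $t_k=\infty$ if there is none. Fix $k\ge1$ with $t_k<\infty$. We prove the following by induction on $t\in[t_k,t_k+K]$ with $t<T$:

$$
k_t\ge k\quad\Longrightarrow\quad k_t=k\ \text{ and }\ |y_t(k)-a_k|\le a_k/2.
\tag{16}
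$$

By the induction hypothesis, all earlier maximizing indices are at most $k$. By (12), we have $y_t(i)=a_i$ for $i>k$, and $\sum_{i>k}a_i^2\le a_k^2/15$.

Only times $i\in[t_k,t)$ with $k_i=k$ contribute to $y_t(k)-a_k$. At those times $|y_i(k)|\le3a_k/2$, so (15) gives $n_0\le5\cdot2^ka_k^2\le a^2$. By (10), $|u_i(0)|\ge1/2$ and $|u_i|^2\le2$, and hence $\gamma_i\le3\cdot2^K$. Now (12), (13) and (14) yield

$$
|y_t(k)-a_k|\le\Lambda a_k|\bar u_t|,\qquad\Lambda=18K^2\,8^K.
\tag{17}
$$

For $K\ge6$ we have $72K^2\le4^K$, so $a\Lambda\le1/4$.

Suppose that $k_t\ge k$. By (10), (15) and (17),

$$
\max\{|\bar u_t|,|\bar u_t|^2\}\le2^{k+5}a_k^2\big(1+\Lambda^2|\bar u_t|^2\big)\le4a^2+\tfrac14|\bar u_t|^2.
$$

Thus $|\bar u_t|\le6a^2$, and (17) gives $|y_t(k)-a_k|\le a_k/2$. If $k_t\ge k+1$, then (15) with $k+1$ in place of $k$ would give $a_k^2/4\le2a_k^2/15$, which is false. This proves (16).

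It follows that $t_{k+1}\ge t_k+K+1$, and so $t_K\ge K^2-1$. For every $t<K^2$, we therefore have $y_t(K)=a_K$. The error is at least $a_K^2=2^{-14K}$, which proves part 1.

**Step 4: black-box methods.** For $v=(u,y)$ in the two subspaces above, put $F_0(v)=uu^\top+yy^\top$ and $f_0=\mathcal L\circ F_0$. Give the target the Frobenius norm. The oracle's subgradient of $f_0$ is $g_t=2(S_tu_t,S_ty_t)$. Steps 1–3, with $\gamma_t=1$, apply to every sequence with $v_t\in v_0+\operatorname{span}\{g_i:i<t\}$, where $v_0=(e_0,y_0)$.

This problem satisfies Assumption A at $v_\star=(e_0,0)$ with $B=8$ and $\varrho=1/2$. Conditions (A1) and (A2) are immediate, and $v_\star$ is the only solution in the ball. For $\xi=u-e_0$, we have $\|\xi e_0^\top+e_0\xi^\top\|_F\ge\sqrt2|\xi|$, which gives (A3). On the ball, this also gives $\|uu^\top-e_0e_0^\top\|_F\ge|\xi|^2$. Hence $\operatorname{err}(v)^2\ge|\xi|^4+|y|^4$, which gives (A4).

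For any linear isometry $U:\mathbb R^n\to\mathbb R^{n+T}$, the function $f(x)=f_0(v_0+U^\top x)$ satisfies the same assumption at $x_\star=U(v_\star-v_0)$. We start the method at $0$ and construct $U$ as it runs. We may assume that it never repeats a query.

Suppose that $U$ has been defined on $\mathcal G_t=\operatorname{span}\{g_i:i<t\}$, and that the method queries $x_t$. Set

$$
v_t=v_0+(U|_{\mathcal G_t})^\top x_t\in v_0+\mathcal G_t,
$$

and let $g_t$ be the oracle's answer at $v_t$. If $\mathcal G_{t+1}\ne\mathcal G_t$, send a unit vector of $\mathcal G_{t+1}\cap\mathcal G_t^\perp$ to a unit vector orthogonal to $U\mathcal G_t$ and to all queries so far. Return $f_0(v_t)$ and $Ug_t$.

After $T$ queries, extend $U$ isometrically so that $U\mathcal G_T^\perp$ is orthogonal to all the queries. Dimension $n+T$ leaves room for each of these choices. Then $v_0+U^\top x_t=v_t$ for every $t<T$, so all answers are valid for $f$. Steps 1–3 now prove part 2. ∎

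## A.5 Proof of Proposition 4

With $E=X-X_\star$, let

$$
\mathcal L(X)=\max\{|E_{11}|+E_{22},\ 2|E_{11}|-8E_{22}\}+|E_{12}|+|E_{21}|.
$$

This function is convex, $9$-Lipschitz and at least $\sum_{i,j}|E_{ij}|$.

At $L=R=\operatorname{diag}(u,y)$, let $\sigma\in\{\pm1\}$ be the sign of $u^2-1$, with $\sigma=1$ at zero. Select $S=\operatorname{diag}(\sigma,1)$ if $|u^2-1|\le9y^2$, and $S=\operatorname{diag}(2\sigma,-8)$ otherwise. Update (1) preserves this form of the factors. It multiplies each diagonal entry $v$ by $1-\eta S_{ii}/(v^2+\lambda)$, which lies in $[3/4,5/4]$.

Let $\psi(v)=\lambda\log v+v^2/2$. By the mean value theorem, one step changes $\psi(v)$ by $-c\eta S_{ii}$ for some $c\in[3/4,4/3]$. Define

$$
\alpha=\psi(u)-\psi(1),\qquad\Phi=\psi(y)+2|\alpha|,\qquad\zeta=e^{2\Phi/\lambda}\ge y^2.
$$

A superscript $+$ denotes the value after one step. If $|u^2-1|>9y^2$, then

$$
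\Phi^+-\Phi\ge6\eta-16\eta/3\ge0.
$$

Otherwise $|\alpha^+|\ge3\eta/4-|\alpha|$, so

$$
\Phi^+-\Phi\ge-4\eta/3+3\eta/2-4|\alpha|\ge-4|\alpha|.
$$

From here on, $C$ depends only on $\lambda$. If $y^2\le1/18$, then $|\alpha|\le Cy^2$ in the second case. In both cases we then have

$$
1/\zeta^+\le(1+Cy^2)/\zeta\le1/\zeta+C.
$$

If $y^2>1/18$, then $1/\zeta^+\le(y^+)^{-2}\le32$. Hence $1/\zeta_t\le y_0^{-2}+Ct$ for all $t$.

Whenever the error is at most $1/2$, we have $\zeta_t\le Cy_t^2$. Since the error is always at least $y_t^2$, the claim follows. ∎
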